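\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cW}{\mathcal W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\Mone}{\mathcal M_1}
\newcommand{\DD}{\mathbb D}
\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\AW}{\mathsf{AW}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Directed Information of Borel Channels with Feedback: Compactness and Variational Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambous and Stavrou proved relative weak compactness of the joint distributions of a feedback system under three assumptions: one channel is fixed, it is weakly continuous, and the alphabet that drives it is compact. This paper determines what happens, over a fixed finite horizon, when all three are dropped.

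Both channels may vary, their kernels are only Borel, and distributions are compared through maps of the alphabets into fixed compact metric spaces, such as compactifications. We prove that every sequence of sources with feedback has a subsequence converging, in an open-loop distance, to a source with weakly continuous kernels. The limit lives on new alphabets, compact for the source and at most countable for the reproduction. Along the subsequence, directed information $\Gamma$-converges to the lower semicontinuous envelope of the directed information of the limit source. We give a variational formula for this envelope, in which the minimum is attained, and the optimal modulus of continuity of its sublevel sets. For compact alphabets without isolated points, we identify all possible limit functionals.

On fixed Polish alphabets, suppose that the responses of the sources to convergent inputs converge weakly to those of a given source. Every limit then lies between two explicit functionals. One forbids departures from the given source, and the other charges relative entropy for them. Both can occur.
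\end{abstract}

\section{Introduction}

Let $X^n=(X_0,\ldots,X_n)$ and $Y^n=(Y_0,\ldots,Y_n)$ be generated alternately by a backward channel $P=\{p_i(dx_i|x^{i-1},y^{i-1})\}$ and a forward channel $Q=\{q_i(dy_i|x^i,y^{i-1})\}$. Write $P\otimes Q$ for their joint distribution and $\nu$ for the distribution of $Y^n$. Directed information \cite{massey,cs} is
\begin{equation}\label{di}
I(X^n\to Y^n)\triangleq\sum_{i=0}^nI(X^i;Y_i|Y^{i-1})=\DD(P\otimes Q\|P\otimes\nu)\equiv\II(P,Q),
\end{equation}
where $P\otimes\nu$ is obtained by drawing $Y^n$ from $\nu$ without observing $X^n$. We call $P$ a \emph{source} and $Y^n$ its \emph{reproduction}. Minimizing \eqref{di} over $Q$ under a distortion constraint defines the nonanticipative rate distortion function (RDF). If $P$ is a plant and $Y^n$ a control, this minimum determines the communication rate needed for a given cost, up to a logarithmic term. Atay, Chandrasekaran and Kostina \cite{ack} prove this for arbitrary kernels on standard Borel alphabets.

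The topological theory is less general. The main theorem of Charalambous and Stavrou \cite[Theorem III.5]{cs}, which builds on \cite{gs}, concerns Polish alphabets. Its Part A assumes that $P$ is fixed, that the kernels $p_i$ are weakly continuous (condition {\bf CA}), and that the reproduction alphabets are compact. Any sequence $Q^\alpha$ then has a subsequence along which $P\otimes Q^\alpha$ and $P\otimes\nu^\alpha$ converge weakly, and the limits have backward channel $P$. Lower semicontinuity of directed information follows. Part B exchanges the two channels.

Related compactness theorems in stochastic control also keep the transition law fixed and assume continuity in the control \cite{schal,balder}. Varying transition laws are treated in \cite{langen,ky}, where the kernels are assumed to converge to a given limit. More is known without feedback. Bartl, Beiglb\"ock and Pammer \cite{bbp} prove a Prohorov theorem for filtered processes in the adapted Wasserstein distance. Eckstein and Pammer \cite{ep} prove that entropic causal transport is stable when its marginals converge in that distance; see \cite{jl} for causal transport in continuous time. With feedback, a source is a whole family of processes, one for each input, and these must converge together to the responses of a single causal system. To our knowledge, neither such a limit nor the limit of directed information has been identified for Borel kernels.

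The objective of this paper is to identify both. The horizon $n$ is finite and fixed, and distributions are compared after mapping the alphabets into fixed compact metric spaces. The results are as follows.
\begin{itemize}
\item[R1)] Every sequence of Borel sources has a subsequence converging, in an open-loop distance $\Delta$, to a source $P^o$ on new alphabets which satisfies {\bf CA} (Theorem~\ref{main}).
\item[R2)] Along this subsequence, directed information $\Gamma$-converges to the lower semicontinuous envelope of the directed information of $P^o$. This envelope, and that of every Borel source, is a minimum of relative entropies (Theorem~\ref{main}).
\item[R3)] For two sources at distance $\delta\in(0,1)$, the sets of distributions achievable with directed information at most $R$ are within $(R+\log2)/\log(1/\delta)$ of each other. We find the exact worst case for all $R$ and $\delta$ (Theorem~\ref{stab}).
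\item[R4)] For compact alphabets without isolated points, we characterize all $\Gamma$-limits of directed information (Theorem~\ref{all}).
\item[R5)] On fixed Polish alphabets, under weak convergence of the open-loop responses, we give upper and lower bounds on the limit, and conditions under which each is reached (Theorem~\ref{range}). Under a stronger open-loop convergence, with bounded directed information and tight reproductions, the conclusion of \cite{cs} holds on the original alphabets for varying, discontinuous sources (Corollary~\ref{orig}).
\end{itemize}

Several ingredients come from earlier work. The nested distributions of Section~\ref{sec2}, and Lemma~\ref{types}, are from \cite{pp,bbp}. Lemma~\ref{transfer} is a version with feedback of the shadow construction of \cite{en,ep}. It is combined with the binary data processing bound familiar from Fano's inequality and from \cite{bassily}. Comparing closed-loop with open-loop control through information goes back at least to \cite{tl}. Finally, the plan of building a limit object from uniform finite approximations, and of comparing objects through sets of distributions, is borrowed from graph limit theory \cite{ls,bs}.

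Section~\ref{sec2} sets up the notation. Section~\ref{sec3} contains R1)--R4) and their application to the nonanticipative RDF, and Section~\ref{sec4} contains R5). The longer proofs are in the appendices.

\section{Nonanticipative Channels and Their Open-Loop Types}\label{sec2}

\noindent{\bf Notations and Preliminaries.}
The alphabets $\cX_i,\cY_i$ are nonempty standard Borel spaces, all kernels and maps are Borel, and logarithms are natural. The set of probability measures on a space is $\Mone(\cdot)$, and it carries the weak topology when the space is metric. The image of $\mu$ under $f$ is $f_\#\mu$, and $d_H$ denotes Hausdorff distance. Put $N=2n+1$ and
\[
(W_0,\ldots,W_N)=(X_0,Y_0,\ldots,X_n,Y_n),
\]
and let $\cW_k$ be the alphabet of $W_k$. Even stages belong to the source and odd stages to the reproduction.

Functions $F^\alpha$ on a metric space \emph{$\Gamma$-converge} to $F$ if $F(m)\le\liminf F^\alpha(m^\alpha)$ whenever $m^\alpha\to m$, and if for each $m$ some sequence $m^\alpha\to m$ satisfies $\limsup F^\alpha(m^\alpha)\le F(m)$. A $\Gamma$-limit is lower semicontinuous and is shared by all subsequences. The $\Gamma$-limit of a constant sequence $F$ is its lower semicontinuous envelope $\overline F$ \cite{dalmaso}.

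\medskip\noindent{\bf Backward and Forward Channels.}
A \emph{chain} $\kappa$ is a list of kernels $\kappa_k(dw_k|w^{k-1})$, $0\le k\le N$, and $\Pi^\kappa$ is its law. Let $\cS(\kappa)$ be the set of laws under which, for every even $k$, $\kappa_k$ is a version of the conditional distribution of $W_k$ given $W^{k-1}$.

A source $P$ and a forward channel $Q$ interleave to form a chain. We write $P\otimes Q$ for both the chain and its law. The set $\cS(P\otimes Q)$ depends only on $P$ and is denoted by $\cS(P)$. By disintegration, it consists exactly of the laws $P\otimes Q'$, where $Q'$ ranges over all forward channels.

A forward channel $V$ is \emph{open-loop} if its kernels $v_i(dy_i|y^{i-1})$ ignore the source. We use the same letter for the resulting law of $Y^n$. With $x=x^n$, $y=y^n$ and $P(dx|y)=\otimes_{i=0}^np_i(dx_i|x^{i-1},y^{i-1})$, we have $(P\otimes V)(dx,dy)=V(dy)P(dx|y)$. The chain rule gives $\DD(P\otimes Q\|P\otimes V)=\II(P,Q)+\DD(\nu\|V)$, and hence the variational equality \cite[Theorem IV.1]{cs}
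\begin{equation}\label{var}
\II(P,Q)=\min_V\DD(P\otimes Q\|P\otimes V).
\end{equation}

\medskip\noindent{\bf Read-Outs.}
Fix compact metric spaces $(E_k,d_k)$, $0\le k\le N$, and a metric $d\le1$ on $E=\prod_kE_k$ which induces the product topology. Equip $\Mone(E)$ with the Kantorovich distance $\mathsf W$ for $d$. Every chain and every source comes with Borel maps $\varphi_k:\cW_k\to E_k$, called its \emph{read-outs}, and $\varphi=(\varphi_0,\ldots,\varphi_N)$. Different sources may have different alphabets and read-outs; only $E$ is common.

In the basic case the alphabets are Polish, $E_k$ is a metrizable compactification of $\cW_k$, and $\varphi_k$ is the inclusion. Then $\Mone(\prod_k\cW_k)$ is a topological subspace of $\Mone(E)$.

For $m\in\Mone(E)$ and $0\le R<\infty$ define
\begin{align*}
F_P(m)&\triangleq\inf\{\II(P,Q):\varphi_\#(P\otimes Q)=m\},\\
K_R(P)&\triangleq\text{the closure of }\{\varphi_\#(P\otimes Q):\II(P,Q)\le R\}.
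\end{align*}
An infimum or minimum over the empty set is $+\infty$. In the basic case, $F_P(m)$ is the directed information of $m$ if $m\in\cS(P)$, and is $+\infty$ otherwise.

\medskip\noindent{\bf Open-Loop Distance.}
A \emph{stagewise coupling} $\gamma$ of chains $\kappa,\kappa'$ is a law built from kernels $\gamma_k(dw_k,dw_k'|w^{k-1},w'^{k-1})$ whose marginals are $\kappa_k(\cdot|w^{k-1})$ and $\kappa'_k(\cdot|w'^{k-1})$. Its \emph{cost} is $\int d(\varphi(w),\varphi'(w'))\,d\gamma$. The infimum of the costs is the adapted Wasserstein distance $\AW(\kappa,\kappa')$. For two sources put
\[
\Delta(P,P')\triangleq\max\Big\{\sup_V\inf_{V'}\AW(P\otimes V,P'\otimes V'),\ \sup_{V'}\inf_V\AW(P\otimes V,P'\otimes V')\Big\},
\]
where $V$ and $V'$ range over open-loop channels.

\medskip\noindent{\bf Types.}
Let $Z_{N+1}$ be a single point. Define backward $Z_k=\Mone(E_k\times Z_{k+1})$, with the Kantorovich distance $\rho_k$ for the metric $d_k+\rho_{k+1}$. These spaces are compact. Given a chain $\kappa$, let $\zeta_{N+1}$ be constant and put
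\begin{equation}\label{lift}
\xi_k(w^k)=\big(\varphi_k(w_k),\zeta_{k+1}(w^k)\big),\qquad
\zeta_k(w^{k-1})=\xi_k(w^{k-1},\cdot)_\#\kappa_k(\cdot|w^{k-1})\in Z_k.
\end{equation}
We call the nested distribution $z(\kappa)\triangleq\zeta_0\in Z_0$ the \emph{type} of $\kappa$. By backward induction, it is unaffected by changing the kernels on null sets of histories.

Every $z\in Z_0$ has a \emph{canonical chain} $\kappa^z$. Its letter at stage $k$ is a pair $(e_k,z_{k+1})\in E_k\times Z_{k+1}$, drawn from $z_k$, where $z_0=z$. Its read-out $\pi$ retains $(e_0,\ldots,e_N)$, and its law is written $\Pi^z$. For this chain $\zeta_k=z_k$, so its type is $z$. Finally, define
\begin{align*}
\cN(P)&\triangleq\text{the closure in $Z_0$ of }\{z(P\otimes V):V\text{ open-loop}\},\\
\cC(P)&\triangleq\{(z,\mu):z\in\cN(P),\ \mu\in\cS(\kappa^z)\}.
\end{align*}

\begin{lemma}[Types and couplings; cf.\ \cite{pp,bbp}]\label{types}
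For each $\epsilon>0$ there is $C_\epsilon<\infty$ such that, for all chains and sources,
\[
\AW(\kappa,\kappa')\le\epsilon+C_\epsilon\,\rho_0(z(\kappa),z(\kappa')),\qquad
\Delta(P,P')\le\epsilon+C_\epsilon\, d_H(\cN(P),\cN(P')).
\]
\end{lemma}
\begin{proof}
Given both histories, draw $(a,a')$ from an optimal coupling of $\zeta_k(w^{k-1})$ and $\zeta'_k(w'^{k-1})$. Then draw $W_k$ from $\kappa_k(\cdot|w^{k-1})$ conditioned on $\xi_k=a$, and draw $W'_k$ likewise. By Facts 2 and 3 of Appendix~\ref{appA}, this defines a stagewise coupling. It satisfies
\[
\EE\, d_k(\varphi_k(W_k),\varphi_k'(W_k'))+\EE\,\rho_{k+1}(\zeta_{k+1},\zeta'_{k+1})=\EE\,\rho_k(\zeta_k,\zeta'_k).
\]
Summing over $k$ gives $\EE\sum_kd_k=\rho_0(z(\kappa),z(\kappa'))$. By compactness of $E$, there is $C_\epsilon$ with $d\le\epsilon+C_\epsilon\sum_kd_k$. This proves the first inequality, and the second follows from it.
\end{proof}

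\section{Compactness and Limits of Directed Information}\label{sec3}

\subsection{Dependence of Directed Information on the Source}

Let $\kl(t\|s)$ be the relative entropy between Bernoulli distributions with means $t$ and $s$. For $0\le R<\infty$ and $\delta\in[0,1]$ put
\[
\omega(R,\delta)\triangleq\max\{t\in[0,1]:\kl(t\|s)\le R\text{ for some }s\in[0,\delta]\}.
\]
This function is nondecreasing in both arguments. It is right continuous in $\delta$, because $\kl$ is lower semicontinuous. Moreover $\omega(R,0)=0$, and the inequality $\kl(t\|s)\ge t\log(1/s)-\log2$ gives
\[
\omega(R,\delta)\le\frac{R+\log2}{\log(1/\delta)},\qquad0<\delta<1.
\]

\begin{lemma}[Transfer]\label{transfer}
Let $\gamma$ be a stagewise coupling of $\kappa,\kappa'$ with cost $s$, and let $\mu\in\cS(\kappa)$ satisfy $\DD(\mu\|\Pi^\kappa)\le R<\infty$. Then there is $\mu'\in\cS(\kappa')$ with
\[
\DD(\mu'\|\Pi^{\kappa'})\le\DD(\mu\|\Pi^\kappa),\qquad\mathsf W(\varphi_\#\mu,\varphi'_\#\mu')\le\omega(R,s).
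\]
\end{lemma}
\begin{proof}
Let $L=d\mu/d\Pi^\kappa$, let $L_k(w^k)$ be the corresponding density of $W^k$, and put $L_{-1}=1$. Since $\mu\in\cS(\kappa)$, we have $L_k=L_{k-1}$ a.s.\ for even $k$. Since $\gamma$ is stagewise, $\EE_\gamma[L(W^N)|W^k,W'^k]=L_k(W^k)$.

Define $\tilde\gamma(dw,dw')=L(w)\gamma(dw,dw')$. Its first marginal is $\mu$; let $\mu'$ be the second. For even $k$, bounded $g$, and bounded $\psi=\psi(W'^{k-1})$,
\[
\EE_{\tilde\gamma}[\psi\, g(W'_k)]=\EE_\gamma[L_{k-1}\psi\, g(W'_k)]
=\EE_\gamma\Big[L_{k-1}\psi\int g\,d\kappa'_k\Big]=\EE_{\tilde\gamma}\Big[\psi\int g\,d\kappa'_k\Big].
\]
Thus $\mu'\in\cS(\kappa')$. As $\DD(\tilde\gamma\|\gamma)=\DD(\mu\|\Pi^\kappa)$, data processing gives the first inequality.

Now toss a coin whose success probability is $d(\varphi(w),\varphi'(w'))$. Its mean is $s$ under $\gamma$, and some $t\ge\mathsf W(\varphi_\#\mu,\varphi'_\#\mu')$ under $\tilde\gamma$. Data processing gives $\kl(t\|s)\le R$, which proves the second inequality.
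\end{proof}

\begin{theorem}[Optimal modulus]\label{stab}
For all sources $P,P'$ with read-outs in $E$ and all $0\le R<\infty$,
\begin{equation}\label{mod}
d_H\big(K_R(P),K_R(P')\big)\le\omega\big(R,\Delta(P,P')\big).
\end{equation}
For $n=1$ and a suitable $E$, and for each $\delta\in(0,1)$, there are two sources with $\Delta(P,P')=\delta$ for which equality holds at every $R$.
\end{theorem}
\begin{proof}
Let $\II(P,Q)\le R$. Choose $V'$ and a stagewise coupling of $P\otimes\nu$ and $P'\otimes V'$ with cost at most $\Delta(P,P')+\epsilon$. Lemma~\ref{transfer}, applied to $\mu=P\otimes Q$, yields a law $P'\otimes Q'$, and $\II(P',Q')\le R$ by \eqref{var}. Letting $\epsilon\downarrow0$ and exchanging the sources gives \eqref{mod}.

For equality, let $\cX_0=\cY_0=\TT\triangleq\mathbb R/\mathbb Z$ and $\cX_1=\{0,1\}$, and let $\cY_1$ be a point. Use identity read-outs, and let $d$ be the maximum of the coordinate distances. In both sources $X_0$ is uniform, and
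\begin{equation}\label{circle}
X_1=1\{X_0-Y_0\in[0,\delta)\}\ \text{ for }P,\qquad X_1=0\ \text{ for }P'.
\end{equation}
Using the same $X_0,Y_0$ in both shows that $\Delta(P,P')\le\delta$.

Let $t=\omega(R,\delta)$. Then $t\ge\delta$, and $\kl(t\|\delta)\le R$ because $\kl(t\|\cdot)$ is nonincreasing on $[0,t]$. Put $Y_0=X_0-\Theta$, where $\Theta$ is independent of $X_0$ and has density $t/\delta$ on $[0,\delta)$ and $(1-t)/(1-\delta)$ elsewhere. The directed information is $\kl(t\|\delta)$, and $\EE X_1=t$ for the source $P$. Every law in $K_R(P')$ has $X_1=0$. Hence the left side of \eqref{mod} is at least $\omega(R,\delta)$, so equality holds. The case $R=0$ gives $\Delta(P,P')=\delta$.
\end{proof}

\subsection{Compactness of the Set of Sources}

Call a source \emph{regular} if each $\cX_i$ is compact metric, each $\cY_i$ is discrete and at most countable, the read-outs are continuous, and the kernels $p_i$ are weakly continuous. The following is the main theorem.

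\begin{theorem}[Compactness and convergence]\label{main}\ \\
{\bf Part A.} Let $P^\alpha$, $\alpha=1,2,\ldots$, be arbitrary sources with read-outs $\varphi^\alpha$ in $E$. There are a regular source $P^o$ and a subsequence, still indexed by $\alpha$, such that
\begin{equation}\label{conv}
d_H\big(\cN(P^\alpha),\cN(P^o)\big)\to0,\qquad\Delta(P^\alpha,P^o)\to0.
\end{equation}
Along this subsequence the following statements are true.
\begin{itemize}
\item[A1)] For any forward channels $Q^\alpha$, with reproduction laws $\nu^\alpha$, there are $(z,\mu)\in\cC(P^o)$ and a further subsequence along which
\[
\varphi^\alpha_\#(P^\alpha\otimes Q^\alpha)\to\pi_\#\mu,\qquad
\varphi^\alpha_\#(P^\alpha\otimes\nu^\alpha)\to\pi_\#\Pi^z,
\]
and $\DD(\mu\|\Pi^z)\le\liminf\II(P^\alpha,Q^\alpha)$.
\item[A2)] Conversely, for every $(z,\mu)\in\cC(P^o)$ with $\DD(\mu\|\Pi^z)<\infty$, there are forward channels $Q^\alpha$ with $\varphi^\alpha_\#(P^\alpha\otimes Q^\alpha)\to\pi_\#\mu$ and $\II(P^\alpha,Q^\alpha)\le\DD(\mu\|\Pi^z)$ for all $\alpha$.
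\item[A3)] $F_{P^\alpha}$ $\Gamma$-converges on $\Mone(E)$ to $\overline F_{P^o}$. For every source $P$, regular or not,
\begin{equation}\label{env}
\overline F_P(m)=\min\{\DD(\mu\|\Pi^z):(z,\mu)\in\cC(P),\ \pi_\#\mu=m\}.
\end{equation}
\item[A4)] For every $R<\infty$, $d_H(K_R(P^\alpha),K_R(P^o))\le\omega(R,\Delta(P^\alpha,P^o))\to0$.
\end{itemize}
{\bf Part B.} The same statements hold with the two channels exchanged, and with
$I(Y^{n-1}\to X^n)\triangleq\sum_{i=1}^nI(Y^{i-1};X_i|X^{i-1})$ in place of $I(X^n\to Y^n)$. Here a forward channel is regarded as a source of horizon $n+1$ through the ordering $(*,X_0,Y_0,\ldots,X_n,Y_n,*)$, where $*$ is a constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Any sequence of functions on a separable metric space has a $\Gamma$-convergent subsequence \cite{dalmaso}. The content of A3) is that the limit is again generated by a source. The next theorem shows that, on alphabets such as intervals, the class of limits so obtained cannot be reduced beyond one evident restriction.

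\begin{theorem}[Characterization of all limits]\label{all}
Suppose that no $E_k$ has an isolated point. For $F:\Mone(E)\to[0,\infty]$ the following are equivalent.
\begin{itemize}
\item[1)] $F$ is the $\Gamma$-limit of $F_{P^\alpha}$ for some sources $P^\alpha$ with alphabets $E_k$ and identity read-outs.
\item[2)] $F=\overline F_{P^o}$ for a regular source $P^o$ whose read-outs $\varphi_k$ have dense range for odd $k$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

\subsection{Applications of Theorem~\ref{main}}

\noindent{\bf Nonanticipative RDF.}
Let $c:E\to\mathbb R$ be a continuous distortion. The distortion-rate and Lagrangian forms of the nonanticipative RDF are
\[
D_P(R)=\inf_{Q:\,\II(P,Q)\le R}\EE\, c(\varphi(W^N)),\qquad
\Lambda_P=\inf_Q\big\{\EE\, c(\varphi(W^N))+\II(P,Q)\big\}.
\]
Starting from $u_{N+1}=c$, define continuous functions of $e^{k-1}$ and $z_k\in Z_k$ by
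\[
u_k(e^{k-1},z_k)=
\begin{cases}
\int u_{k+1}(e^k,z_{k+1})\,z_k(de_k,dz_{k+1}),&k\text{ even},\\[1mm]
-\log\int\exp\{-u_{k+1}(e^k,z_{k+1})\}\,z_k(de_k,dz_{k+1}),&k\text{ odd}.
\end{cases}
\]

\begin{corollary}[Sequential variational equality]
For every source, $\Lambda_P=\min_{z\in\cN(P)}u_0(z)$. Along the subsequence of Theorem~\ref{main}, $\Lambda_{P^\alpha}\to\Lambda_{P^o}$, and $D_{P^\alpha}\to D_{P^o}$ uniformly on bounded sets of rates. The same subsequence and the same $P^o$ serve for all continuous $c$.
\end{corollary}
\begin{proof}
Since $c$ is continuous, \eqref{env} shows that $\Lambda_P$ is the minimum of $\int c\circ\pi\,d\mu+\DD(\mu\|\Pi^z)$ over $\cC(P)$. For fixed $z$, the chain rule writes the relative entropy as a sum over the odd stages. Minimizing backward from the last stage, by the Gibbs formula in Fact 1, gives $u_0(z)$. Convergence of $\Lambda_{P^\alpha}$ now follows from \eqref{conv}. Finally, $D_P(R)=\min_{m\in K_R(P)}\int c\,dm$, so the remaining claim follows from A4).
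\end{proof}

\noindent{\bf Approximation by Finite Alphabets.}
The construction also gives an approximation which is uniform over all Borel sources.

\begin{corollary}[Finite models]\label{finite}
Given $E$ and $\epsilon>0$, there is a finite list of sources with finite alphabets such that every source $P$ with read-outs in $E$ satisfies $\Delta(P,P')\le\epsilon$ for some $P'$ in the list.
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{appB}.
\end{proof}

\section{Limits on the Original Alphabets}\label{sec4}

In this section all sources have the same Polish alphabets, the read-outs are inclusions into metrizable compactifications, and all functionals are restricted to $\Mone(\prod_k\cW_k)$. We compare the limit of $F_{P^\alpha}$ with a given source $P$ under one of the following conditions.

\medskip\noindent{\bf OW:} Whenever $y^\alpha\to y$ in $\prod_i\cY_i$, $P^\alpha(\cdot|y^\alpha)\to P(\cdot|y)$ weakly.

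\medskip\noindent{\bf OA:} Whenever $y^\alpha\to y$ and $0\le i\le n$, the law of $\big(X^{i-1},p^\alpha_i(\cdot|X^{i-1},y^{\alpha,i-1})\big)$ under $P^\alpha(\cdot|y^\alpha)$ converges weakly to the law of $\big(X^{i-1},p_i(\cdot|X^{i-1},y^{i-1})\big)$ under $P(\cdot|y)$.

\medskip
Condition {\bf OA} is a one-step form of convergence in Hellwig's information topology \cite{hellwig,bbbe}, imposed on the open-loop responses only. Its case $i=n$ implies {\bf OW}. It holds for $P^\alpha=P$ if $P$ satisfies {\bf CA}.

For a joint law $m$, let $\nu_m$ be its reproduction law and let $p_i^m,q_i^m$ be its backward and forward kernels. If $p_0^m\ne p_0$, put $G_P(m)=+\infty$. Otherwise put
\begin{equation}\label{G}
G_P(m)\triangleq\DD(m\|P\otimes\nu_m)=I_m(X^n\to Y^n)+\sum_{i=1}^n\EE_m\DD(p_i^m\|p_i),
\end{equation}
where the equality is the chain rule. Thus $G_P=F_P$ on $\cS(P)$. Outside $\cS(P)$, $F_P$ is infinite, whereas $G_P$ allows the source kernels to be changed at the price used in Kullback--Leibler control \cite{todorov}.

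\begin{theorem}[Range of the limits]\label{range}\
\begin{itemize}
\item[1)] Under {\bf OW}, every $\Gamma$-limit $F$ of a subsequence of $F_{P^\alpha}$ satisfies $G_P\le F\le F_P$. In particular, $F$ equals directed information on $\cS(P)$.
\item[2)] Suppose that no alphabet has an isolated point and that $y\mapsto P(\cdot|y)$ is weakly continuous. Then there are sources $P^\alpha$ satisfying {\bf OW} for which $F_{P^\alpha}$ $\Gamma$-converges to $G_P$.
\item[3)] Under {\bf OA}, $F_{P^\alpha}$ $\Gamma$-converges to $F_P$. Conversely, if each of $\cY_0,\ldots,\cY_{n-1}$ has at least two letters, then {\bf OW} and this $\Gamma$-convergence together imply {\bf OA}.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{appD}.
\end{proof}

Statement 2) explains why Theorem~\ref{main} introduces a new source. A forward channel of finite rate can exploit oscillations that leave no trace in the weak limits of the responses, and so alter the backward channel of the limit.

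\begin{corollary}[Weak convergence with both channels varying]\label{orig}
Assume {\bf OA}.
\begin{itemize}
\item[1)] Suppose that $\sup_\alpha\II(P^\alpha,Q^\alpha)<\infty$ and that $\{\nu^\alpha\}$ is tight. Then there is a forward channel $Q^o$, with reproduction law $\nu^o$, such that along a subsequence
\[
P^\alpha\otimes Q^\alpha\to P\otimes Q^o,\qquad P^\alpha\otimes\nu^\alpha\to P\otimes\nu^o,\qquad\II(P,Q^o)\le\liminf\II(P^\alpha,Q^\alpha).
\]
\item[2)] Suppose that $Q^\alpha$ and $Q$ satisfy {\bf OA} with the two channels exchanged, and that $I(X^n;Y^n)$ is bounded along $P^\alpha\otimes Q^\alpha$. Then the whole sequence $P^\alpha\otimes Q^\alpha$ converges weakly to $P\otimes Q$.
\end{itemize}
\end{corollary}
\begin{proof}
See the end of Appendix~\ref{appD}.
\end{proof}

\begin{remark}[The information bound]\normalfont
The source $P$ in \eqref{circle} violates {\bf CA}, but the constant sequence $P^\alpha=P$ satisfies {\bf OA}. With $Y_0=X_0+1/\alpha$, the joint laws converge to a law with $Y_0=X_0$ and $X_1=0$, which is not in $\cS(P)$. So the bound in Corollary~\ref{orig}, 1) cannot be omitted.
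\end{remark}

\begin{remark}[The theorem of Charalambous and Stavrou]\normalfont
Let $P^\alpha=P$ satisfy {\bf CA} and let the $\cY_i$ be compact. Then A1) recovers the convergence statements of \cite[Theorem III.5]{cs}, along a subsequence, with no information bound. To see this, let $r_i$ be the marginal of $z_{2i}$ on $E_{2i}$. Under the lifted laws $\mu^\alpha$ in the proof of A1), $r_i=p_i(\cdot|X^{i-1},Y^{i-1})$. Suppose that $X^{i-1}$ lies in the original alphabets under the limit $\mu$. On those alphabets the graph of $p_i$ is closed, so the identity for $r_i$ persists under $\mu$. Hence $X_i$ has conditional law $p_i$ and lies in $\cX_i$. By induction, $\pi_\#\mu\in\cS(P)$. The limit of $P\otimes\nu^\alpha$ is identified by Fact 4.
\end{remark}

\section{Conclusion}

Over a fixed finite horizon, every sequence of Borel sources with read-outs in a compact space has a subsequence converging to a weakly continuous source, and directed information converges with it in the variational sense. The limit is a minimum of relative entropies, and on the original alphabets it can contain a Kullback--Leibler control term. These results concern the minimization of directed information. They do not address limits per unit time, or the upper semicontinuity needed for feedback capacity.

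\appendices

\section{Background Material}\label{appA}

\noindent{\bf Fact 1} \cite{de}. On a Polish space, relative entropy is jointly weakly lower semicontinuous, and it obeys the chain rule and the data processing inequality. For bounded Borel $u$, the Gibbs formula states that $\min_\lambda\{\int u\,d\lambda+\DD(\lambda\|\theta)\}=-\log\int e^{-u}d\theta$, with minimizer proportional to $e^{-u}\theta$.

\smallskip\noindent{\bf Fact 2} \cite{bsh,dm,kallenberg}. On standard Borel spaces, conditional distributions and Radon--Nikodym derivatives of Borel families of probability measures can be chosen jointly Borel in the parameter. Every kernel $p(\cdot|h)$ is the law of $f(h,\Theta)$, with $f$ Borel and $\Theta$ uniform on $\TT$. Any two uncountable standard Borel spaces are Borel isomorphic.

\smallskip\noindent{\bf Fact 3} \cite[Corollary 5.22]{villani}. For a continuous cost on a compact metric space, an optimal coupling can be chosen as a Borel function of the two marginals.

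\smallskip\noindent{\bf Fact 4.} On Polish spaces, let $\nu^\alpha\to\nu$, and let kernels satisfy $K^\alpha(\cdot|y^\alpha)\to K(\cdot|y)$ whenever $y^\alpha\to y$. Then $\nu^\alpha(dy)K^\alpha(\cdot|y)\to\nu(dy)K(\cdot|y)$. This follows from Skorokhod's representation and dominated convergence.

\smallskip\noindent{\bf Fact 5.} On a compact metric space, the expected Kantorovich distance between a law and the empirical measure of $\ell$ independent samples tends to zero, uniformly over all laws. Indeed, partition the space into $a$ Borel cells of diameter at most $\eta$. Bounding the variance of each cell frequency shows that the expected distance is at most $\eta+\operatorname{diam}\cdot\sqrt{a/\ell}$.

\section{Proof of Theorem~\ref{main}}\label{appB}

The following lemma takes the place of continuity in the reproduction variable.

\begin{lemma}[Uniformly few reproduction letters]\label{few}
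For each $\epsilon>0$ there is an integer $M(\epsilon)$, depending only on $\epsilon$ and the spaces $(E_k,d_k)$, with the following property. Every source $P$ has sets $A_i\subset\cY_i$ of at most $M(\epsilon)$ letters such that each point of $\cN(P)$ is within $\epsilon$ of $z(P\otimes V')$ for some open-loop $V'$ carried by $\prod_iA_i$.
\end{lemma}
\begin{proof}
Suppose first that two chains differ only in their kernel at stage $k$. Then $\zeta_j=\zeta'_j$ for $j>k$. For $j<k$, using the same letter in both chains gives $\rho_j(\zeta_j,\zeta'_j)\le\int\rho_{j+1}(\zeta_{j+1},\zeta'_{j+1})\,d\kappa_j$. Hence
\begin{equation}\label{hybrid}
\rho_0(z(\kappa),z(\kappa'))\le\EE\,\rho_k\big(\zeta_k(W^{k-1}),\zeta'_k(W^{k-1})\big).
\end{equation}
Put $\eta=\epsilon/(2n+2)$. Choose $\ell$ so that the expected distance in Fact 5 is at most $\eta$ on each space $E_k\times Z_{k+1}$.

Given an open-loop $V$, we modify $v_0,\ldots,v_n$ in this order. When $v_i$ is reached, $Y^{i-1}$ takes at most $\ell^i$ values. For each such value $y^{i-1}$, replace $v_i(\cdot|y^{i-1})$ by the empirical measure of $\ell$ independent samples from it. Let $k=2i+1$. By \eqref{lift}, for each fixed $x^i$ the new $\zeta_k(x^i,y^{i-1})$ is the empirical measure of $\ell$ independent samples from the old one. The law of $W^{k-1}$ does not depend on these samples. By Fubini's theorem, the right side of \eqref{hybrid} therefore has mean at most $\eta$. Fix samples for which it is at most $\eta$. After $n+1$ steps we obtain $V'$ with at most $\ell^{n+1}$ atoms and
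\[
\rho_0\big(z(P\otimes V),z(P\otimes V')\big)\le\epsilon/2.
\]

Cover $Z_0$ by $a$ sets of diameter at most $\epsilon/2$. For each set that contains a type $z(P\otimes V)$, choose one such $V$ and construct $V'$. Let $A_i$ collect the $i$th coordinates of the atoms of these $V'$. The claim holds with $M(\epsilon)=a\ell^{n+1}$.
\end{proof}

\noindent{\bf Part A.} \emph{Step 1: construction of $P^o$.}
Let $c_i^\alpha\in\{1,2,\ldots,\infty\}$ be the number of letters of $\cY_i^\alpha$. Pass to a subsequence along which each $c_i^\alpha$ converges to some $c_i$, with $c_i^\alpha=c_i$ for all $\alpha$ if $c_i<\infty$. Let $J_i$ be the set of positive integers $j\le c_i$.

Apply Lemma~\ref{few} to $P^\alpha$ with $\epsilon=1,1/2,1/3,\ldots$. List the letters of the resulting subsets of $\cY_i^\alpha$ in this order, skipping repetitions. If the list ends, continue with unused letters while there are any, and arbitrarily after that. This gives maps $y_i^\alpha:J_i\to\cY_i^\alpha$ which are injective on $\{j\le c_i^\alpha\}$. The set for $\epsilon=1/r$ is contained in the image of $\{j\le M_r\}$, where $M_r=\sum_{s\le r}M(1/s)$ does not depend on $\alpha$. Put $b_i^\alpha(j)=\varphi^\alpha_{2i+1}(y_i^\alpha(j))$, and write $y^\alpha(j^i)$ for the string of letters with indices $j^i$.

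Let $T_{n+1}$ be a single point, and define backward
\[
\cX_i^o=E_{2i}\times T_{i+1}^{J_i},\qquad T_i=\Mone(\cX_i^o).
\]
These spaces are compact and metrizable, because $J_i$ is countable. Let $\tau^\alpha_{n+1}$ be constant. Define $\tau_i^\alpha(x^{i-1},j^{i-1})\in T_i$ as the law of
\[
\Big(\varphi^\alpha_{2i}(X_i),\ \big(\tau_{i+1}^\alpha((x^{i-1},X_i),(j^{i-1},j))\big)_{j\in J_i}\Big),
\qquad X_i\sim p_i^\alpha\big(\cdot|x^{i-1},y^\alpha(j^{i-1})\big).
\]
Thus $\tau_i^\alpha$ records jointly the futures that follow all the listed letters. By compactness, along a further subsequence $\tau_0^\alpha\to\tau\in T_0$ and $b_i^\alpha(j)\to b_i(j)$ for all $i,j$.

The source $P^o$ has alphabets $\cX_i^o$ and $\cY_i^o=J_i$. Writing $x_i=(e_i,t_i)$ with $t_i\in T_{i+1}^{J_i}$, its kernels are
\[
p_0^o=\tau,\qquad p^o_{i+1}(\cdot|x^i,j^i)=t_i(j_i).
\]
Its read-outs are $x_i\mapsto e_i$ and $j\mapsto b_i(j)$. This source is regular.

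\smallskip\noindent\emph{Step 2: proof of \eqref{conv}.}
Fix an integer $M$. Let $\mathcal V_M$ be the compact set of systems $v=\{v_i(j|j^{i-1})\}$ of kernels on the finite sets $J_i\cap[1,M]$. Let $\Phi_{n+1}$ be constant. For $\theta\in T_i$, define $\Phi_i(\theta,j^{i-1};b,v)\in Z_{2i}$ as the image of $\theta$ under
\[
(e,t)\longmapsto\Big(e,\ \sum_jv_i(j|j^{i-1})\,\delta_{\left(b_i(j),\,\Phi_{i+1}(t(j),(j^{i-1},j);b,v)\right)}\Big).
\]
By backward induction, $\Phi_i$ is jointly continuous in $(\theta,b,v)$, and hence uniformly continuous.

For large $\alpha$, the maps $y_i^\alpha$ are injective on $J_i\cap[1,M]$. They then identify each $v\in\mathcal V_M$ with an open-loop channel for $P^\alpha$. Backward induction in \eqref{lift} gives, for the chain $P^\alpha\otimes v$,
\[
\zeta_{2i}\big(x^{i-1},y^\alpha(j^{i-1})\big)=\Phi_i\big(\tau_i^\alpha(x^{i-1},j^{i-1}),j^{i-1};b^\alpha,v\big).
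\]
The same identity holds for $P^o\otimes v$, with $p_i^o(\cdot|x^{i-1},j^{i-1})$ and $b$ in place of $\tau_i^\alpha$ and $b^\alpha$. Therefore
\[
z(P^\alpha\otimes v)=\Phi_0(\tau_0^\alpha;b^\alpha,v)\longrightarrow\Phi_0(\tau;b,v)=z(P^o\otimes v),
\]
uniformly in $v\in\mathcal V_M$.

Fix $r$. If $M\ge M_r$, the types on the left are $1/r$-dense in $\cN(P^\alpha)$ for all large $\alpha$. By Lemma~\ref{few} applied to $P^o$, the types on the right are $1/r$-dense in $\cN(P^o)$ once $M$ is large. Hence $\limsup d_H(\cN(P^\alpha),\cN(P^o))\le2/r$. Since $r$ is arbitrary, this and Lemma~\ref{types} prove \eqref{conv}.

The remaining steps use only \eqref{conv}. They therefore apply also to its subsequences, and to a constant sequence $P^\alpha=P^o=P$ with $P$ arbitrary.

\smallskip\noindent\emph{Step 3: proof of A1).}
Write $a_k=(e_k,z_{k+1})$ for the canonical letters. The condition $\mu\in\cS(\kappa^z)$ says that
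\[
\int\psi(a^{k-1})\Big(g(a_k)-\int g\,dz_k\Big)\,d\mu=0
\]
for every even $k$ and all continuous $\psi,g$, with $z_0=z$. These equations are preserved under convergence of $(z,\mu)$. In particular, $\cC(P^o)$ is compact. The same equations for all $k$ characterize $\Pi^z$, so $z\mapsto\Pi^z$ is continuous.

Let $z^\alpha$ be the type of $P^\alpha\otimes\nu^\alpha$, and let $\xi^\alpha=(\xi_0,\ldots,\xi_N)$ be the map \eqref{lift} for this chain. Under $P^\alpha\otimes\nu^\alpha$, the conditional law of $\xi_k$ given $W^{k-1}$ is $\zeta_k$. This is the second component of $\xi_{k-1}$, or $z^\alpha$ if $k=0$. Under $P^\alpha\otimes Q^\alpha$ the same is true for even $k$. Consequently
\[
\xi^\alpha_\#(P^\alpha\otimes\nu^\alpha)=\Pi^{z^\alpha},\qquad
\mu^\alpha\triangleq\xi^\alpha_\#(P^\alpha\otimes Q^\alpha)\in\cS(\kappa^{z^\alpha}),
\]
and $\DD(\mu^\alpha\|\Pi^{z^\alpha})\le\II(P^\alpha,Q^\alpha)$ by data processing. Along a subsequence, $(z^\alpha,\mu^\alpha)\to(z,\mu)$. By \eqref{conv} and the previous paragraph, $(z,\mu)\in\cC(P^o)$ and $\Pi^{z^\alpha}\to\Pi^z$. Since $\pi\circ\xi^\alpha=\varphi^\alpha$, Fact 1 completes the proof of A1).

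\smallskip\noindent\emph{Step 4: proof of A2)--A4).}
Given $(z,\mu)$ as in A2), use \eqref{conv} to choose open-loop channels $V^\alpha$ with $z(P^\alpha\otimes V^\alpha)\to z$. By Lemma~\ref{types}, there are stagewise couplings of $\kappa^z$ and $P^\alpha\otimes V^\alpha$ whose costs tend to zero. Lemma~\ref{transfer} and \eqref{var} give A2).

The minimum in \eqref{env} is attained, by compactness and Fact 1. Denote it by $H_P(m)$. Suppose that $m^\alpha\to m$ and $\liminf F_{P^\alpha}(m^\alpha)<\infty$. Along a subsequence realizing the lower limit, choose $Q^\alpha$ within $1/\alpha$ of the infimum defining $F_{P^\alpha}(m^\alpha)$. Then A1) gives $H_{P^o}(m)\le\liminf F_{P^\alpha}(m^\alpha)$. Together with A2), this shows that $F_{P^\alpha}$ $\Gamma$-converges to $H_{P^o}$. For a constant sequence it gives $H_P=\overline F_P$, which proves A3). Statement A4) follows from Theorem~\ref{stab}.

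\smallskip\noindent{\bf Part B.} In the ordering $(*,X_0,Y_0,\ldots,X_n,Y_n,*)$, the kernels $q_i$ occupy even stages, and the sum in \eqref{di} becomes $I(Y^{n-1}\to X^n)$. Part A applies.\qed

\begin{proof}[Proof of Corollary~\ref{finite}]
The closed subsets of $Z_0$ form a totally bounded space. By Lemma~\ref{types}, it therefore suffices to approximate each $\cN(P)$ by $\cN(P')$, where $P'$ has finite alphabets. By Lemma~\ref{few} we may assume that the $\cY_i$ are finite. Index them by $J_i$. As in Steps 1 and 2, the open-loop types of $P$ are $\Phi_0(\tau;b,v)$ for some fixed $\tau$ and $b$.

Call the point of $T_{n+1}$ finite. Call $\theta\in T_i$ finite if it is carried by finitely many pairs $(e,t)$ with every $t(j)$ finite. By backward induction, the finite elements are dense in $T_i$. By uniform continuity of $\Phi_0$, replacing $\tau$ with a nearby finite element moves all the types by an arbitrarily small amount. The source built from that element as in Step 1 reaches only finitely many letters, and the other letters can be discarded.
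\end{proof}

\section{Proof of Theorem~\ref{all}}\label{appC}

\begin{lemma}[Embedding a source]\label{embed}
Let $B_k\subset E_k$ be Polish subspaces without isolated points. Let $P'$ be a source with read-outs $\varphi_k:\cW_k'\to B_k$ such that the preimage of every nonempty open subset of $B_k$ is uncountable. Then there are Borel isomorphisms $\sigma_k^\alpha:\cW'_k\to B_k$ with $d_k(\sigma_k^\alpha,\varphi_k)\le1/\alpha$. If $P^\alpha$ is $P'$ transported by $\sigma^\alpha$, with inclusions as read-outs, then $F_{P^\alpha}$ $\Gamma$-converges to $\overline F_{P'}$.
\end{lemma}
\begin{proof}
Choose a maximal $1/(2\alpha)$-separated subset of $B_k$; it is finite. Assign each point of $B_k$ to its nearest chosen point, breaking ties by a fixed order. The resulting cells are Borel, have diameter at most $1/\alpha$, and have nonempty interior. Each cell and its preimage are therefore uncountable. By Fact 2, we can map each preimage isomorphically onto its cell.

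These maps match the forward channels of $P'$ with those of $P^\alpha$ and preserve directed information. They change the laws of the read-outs by at most $\sup d(\sigma^\alpha,\varphi)$, which tends to zero. So $F_{P^\alpha}$ has the same $\Gamma$-limit as the constant sequence $F_{P'}$.
\end{proof}

Assume 1). By Theorem~\ref{main}, $F=\overline F_{P^o}$ for a regular $P^o$. Let $k$ be odd and $e\in E_k$. Each $K_0(P^\alpha)$ contains a law whose $k$th marginal is $\delta_e$. By A4) and compactness, so does $K_0(P^o)$. Hence $e$ lies in the closure of the range of the $k$th read-out of $P^o$, which proves 2).

Assume 2). For even $k$, adjoin to the alphabet a disjoint copy of $E_k$ with identity read-out. These letters are never visited, and the kernels are extended arbitrarily to histories containing them. For odd $k$, multiply the alphabet by $[0,1]$, and let the kernels and read-outs ignore the new coordinate. Call the resulting source $P'$.

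We have $F_{P'}\le F_{P^o}$, since a forward channel can hold the new coordinates constant. Conversely, deleting them maps $\cS(P')$ into $\cS(P^o)$ and maps $P'\otimes V$ to $P^o\otimes\tilde V$, where $\tilde V$ is the corresponding marginal of $V$. Data processing gives $F_{P^o}\le F_{P'}$. Now Lemma~\ref{embed} applies with $B_k=E_k$, and yields 1).\qed

\section{Proof of Theorem~\ref{range}}\label{appD}

\begin{lemma}[One stage]\label{step}
Assume {\bf OA} and $\sup_\alpha\II(P^\alpha,Q^\alpha)<\infty$. Suppose that, along a subsequence, the laws of $H=(X^{i-1},Y^{i-1})$ under $P^\alpha\otimes Q^\alpha$ converge to $\lambda$. Then along it the laws of $(H,X_i)$ converge to $\lambda(dh)p_i(dx_i|h)$.
\end{lemma}
\begin{proof}
Regard $r^\alpha=p_i^\alpha(\cdot|H)$ as a random element of the compact space $\Mone(E_{2i})$. The laws of $Y^{i-1}$ converge. By {\bf OA} and Fact 4, the laws of $(H,r^\alpha)$ under $P^\alpha\otimes\nu^\alpha$ therefore converge to a law $\beta$ carried by the graph of $p_i$, which is a Borel set.

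Under $P^\alpha\otimes Q^\alpha$, the laws of $(H,r^\alpha)$ are tight. By Fact 1, every limit point has finite relative entropy with respect to $\beta$. It is therefore carried by the same graph, and its first marginal is $\lambda$. This determines the limit. For bounded continuous $\psi$ and $g\in C(E_{2i})$ we obtain
\[
\EE[\psi(H)g(X_i)]=\EE\Big[\psi(H)\int g\,dr^\alpha\Big]\longrightarrow\iint\psi(h)g(x_i)\,p_i(dx_i|h)\lambda(dh).
\]
This proves convergence with $X_i$ in $E_{2i}$, and hence with $X_i$ in the subspace $\cX_i$.
\end{proof}

\noindent 1) \emph{Lower bound.} Suppose that $P^\alpha\otimes Q^\alpha\to m$ along a subsequence. Then $\nu^\alpha\to\nu_m$, and $p_0^m=p_0$ by {\bf OW}. Fact 4 gives $P^\alpha\otimes\nu^\alpha\to P\otimes\nu_m$. By Fact 1, $G_P(m)\le\liminf\II(P^\alpha,Q^\alpha)$. Thus $G_P\le F$.

\emph{Upper bound.} First let $Q$ take its values in a finite set $A=\prod_iA_i$, and write $Q(y|x)=\prod_iq_i(y_i|x^i,y^{i-1})$. Then $(P\otimes Q)(dx,\{y\})=Q(y|x)P(dx|y)$, and
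\begin{equation}\label{fin}
\II(P,Q)=\sum_{y\in A}\int Q(y|x)\log Q(y|x)\,P(dx|y)-\sum_{y\in A}\nu(y)\log\nu(y).
\end{equation}
Suppose that the $q_i$ are continuous in $x^i$. These formulas and {\bf OW} give $P^\alpha\otimes Q\to P\otimes Q$ and $\II(P^\alpha,Q)\to\II(P,Q)$. Hence $F(P\otimes Q)\le\II(P,Q)$.

If the $q_i$ are only Borel, approximate them by continuous maps into the probability simplex on $A_i$, almost everywhere for the finite measure $\sum_{y\in A}P(\cdot|y)$. The joint laws and the values \eqref{fin} converge by dominated convergence. Since $F$ is lower semicontinuous, the inequality persists.

Finally, let $m=P\otimes Q$ with $\II(P,Q)<\infty$. By Lemma~\ref{few}, there are finitely supported $V_j$ with $z(P\otimes V_j)\to z(P\otimes\nu)$. Lemmas~\ref{types} and~\ref{transfer} give $m_j\in\cS(P)$ with $m_j\to m$ and $\DD(m_j\|P\otimes V_j)\le\II(P,Q)$. By absolute continuity, the reproduction takes finitely many values under $m_j$. The previous case and \eqref{var} give $F(m_j)\le\II(P,Q)$, and lower semicontinuity gives $F(m)\le F_P(m)$.

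\medskip\noindent 2) By Fact 2, write $p_{i+1}(\cdot|x^i,y^i)$ as the law of $f_{i+1}(x^i,y^i,\Theta)$, with $\Theta$ uniform on $\TT$. Define a source $P'$ with letters $(X_i,U_i)\in\cX_i\times\TT$ and reproduction letters $(Y_i,S_i)\in\cY_i\times\TT$. The read-outs are the first coordinates. Let $X_0\sim p_0$, let $U_i$ be uniform and independent of $X_i$ and the past, and put
\[
X_{i+1}=f_{i+1}(X^i,Y^i,U_i+S_i).
\]
For a fixed input $(y,s)$, the variables $U_i+s_i$ are independent and uniform, so $X^n$ has law $P(\cdot|y)$.

Apply Lemma~\ref{embed} with $B_k=\cW_k$ to obtain sources $P^\alpha$. Let $y^\alpha\to y$ and put $(\tilde y^\alpha,s^\alpha)=(\sigma^\alpha)^{-1}(y^\alpha)$. Then $\tilde y^\alpha\to y$, and $P^\alpha(\cdot|y^\alpha)$ is obtained from $P(\cdot|\tilde y^\alpha)$ by moving each coordinate by at most $1/\alpha$. Thus {\bf OW} holds, and 1) gives $G_P\le\overline F_{P'}$. It remains to show that $F_{P'}\le G_P$.

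Let $G_P(m)<\infty$. Choose versions with $p^m_{i+1}\ll p_{i+1}$ everywhere, and let $\ell_{i+1}(x^i,y^i,x_{i+1})$ be jointly Borel densities. At time $i$, the forward channel first draws $Y_i$ from $q_i^m(\cdot|X^i,Y^{i-1})$. It then draws $\Theta_i\in\TT$ with density
\[
\theta\longmapsto\ell_{i+1}\big(X^i,Y^i,f_{i+1}(X^i,Y^i,\theta)\big),
\]
or uniformly if $i=n$, and sets $S_i=\Theta_i-U_i$. Given $(X^i,Y^i)$, the letter $X_{i+1}$ then has law $p^m_{i+1}$. Hence the read-outs have law $m$.

For $i<n$, given the past and $Y_i$, the relative entropy of $S_i$ with respect to the uniform law is $\int\ell_{i+1}\log\ell_{i+1}\,dp_{i+1}=\DD(p^m_{i+1}\|p_{i+1})$. Let $V$ be the product of $\nu_m$ and the uniform law on $\TT^{n+1}$. By the chain rule, the relative entropy of the joint law with respect to $P'\otimes V$ equals the right side of \eqref{G}. By \eqref{var}, $F_{P'}(m)\le G_P(m)$.

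\medskip\noindent 3) Assume {\bf OA}. By Lemma~\ref{step}, every limit of joint laws with bounded directed information lies in $\cS(P)$. Every subsequential $\Gamma$-limit is therefore infinite outside $\cS(P)$, and so equals $F_P$ by 1). Since every subsequence has a $\Gamma$-convergent subsequence, the whole sequence $\Gamma$-converges to $F_P$.

For the converse, let $y^\alpha\to y$. The case $i=0$ of {\bf OA} follows from {\bf OW}, so fix $1\le i\le n$. Let $\lambda^\alpha$ and $\lambda$ be the laws of $X^{i-1}$ under $P^\alpha(\cdot|y^\alpha)$ and $P(\cdot|y)$; then $\lambda^\alpha\to\lambda$. Fix $g\in C(E_{2i})$ and a bounded continuous $\psi(x^{i-1})$, and put
\[
f^\alpha(x^{i-1})=\int g\,dp_i^\alpha(\cdot|x^{i-1},y^{\alpha,i-1}),\qquad
f(x^{i-1})=\int g\,dp_i(\cdot|x^{i-1},y^{i-1}).
\]
Choose $b\in\cY_{i-1}$ different from $y_{i-1}$. Let $Q^\alpha$ output $y^\alpha$, except that at time $i-1$ it outputs $b$ when $f^\alpha(X^{i-1})\le\psi(X^{i-1})$. The reproduction takes at most two values, so $\II(P^\alpha,Q^\alpha)\le\log2$. The joint laws are dominated by sums of two open-loop laws which converge by {\bf OW}, so they are tight. By the assumed $\Gamma$-convergence, every limit point $m$ lies in $\cS(P)$. Under $m$, we have $X^{i-1}\sim\lambda$, $Y^{i-2}=y^{i-2}$ and $Y_{i-1}\in\{y_{i-1},b\}$.

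Let $\chi:\cY_{i-1}\to[0,1]$ be continuous, equal to one near $y_{i-1}$, and zero at $b$. Along a subsequence converging to $m$, for large $\alpha$,
\begin{align*}
\int(f^\alpha-\psi)^+d\lambda^\alpha&=\EE_{P^\alpha\otimes Q^\alpha}\big[\chi(Y_{i-1})(g(X_i)-\psi)\big]\\
&\longrightarrow\EE_m\big[\chi(Y_{i-1})(f-\psi)\big]\le\int(f-\psi)^+d\lambda.
\end{align*}
Repeating the argument with $(-g,-\psi)$ gives $\limsup\int|f^\alpha-\psi|\,d\lambda^\alpha\le\int|f-\psi|\,d\lambda$.

The laws in {\bf OA} are tight when their second coordinate $r$ is taken in $\Mone(E_{2i})$. By the last inequality, every limit point $\beta$ satisfies
\[
\int\Big|\int g\,dr-f(x^{i-1})\Big|\,d\beta\le2\int|f-\psi|\,d\lambda.
\]
Let $\psi\to f$ in $L^1(\lambda)$, and let $g$ range over a countable dense subset of $C(E_{2i})$. It follows that $r=p_i(\cdot|x^{i-1},y^{i-1})$ $\beta$-a.s. This determines $\beta$, which is carried by the subspace where $r\in\Mone(\cX_i)$. Hence {\bf OA} holds.\qed

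\begin{proof}[Proof of Corollary~\ref{orig}]
1) Suppose that the laws of $(X^{i-1},Y^{i-1})$ converge along a subsequence. By Lemma~\ref{step}, so do those of $(X^i,Y^{i-1})$, and $X_i$ has kernel $p_i$ in the limit. By tightness of $\{\nu^\alpha\}$, the laws of $(X^i,Y^i)$ converge along a further subsequence. Induction on $i$ gives a limit in $\cS(P)$, which we write as $P\otimes Q^o$. The other two claims follow from Facts 4 and 1.

2) The chain rule gives $I(X^n;Y^n)=I(X^n\to Y^n)+I(Y^{n-1}\to X^n)$ \cite{mm}, so both directed informations are bounded. Apply Lemma~\ref{step} at the even stages, and the same lemma with the channels exchanged at the odd stages. By induction on $k$, the law of $W^k$ under $P^\alpha\otimes Q^\alpha$ converges to its law under $P\otimes Q$.
\end{proof}

\end{document}
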